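\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{{\rm pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Dmm}{\Delta_{\rm mm}}
\newcommand{\Dad}{\Delta_{\rm ad}}

\begin{document}

\title{Generalized change-points in high-dimensional data sequences: super-resolution of changes in the slope and the price of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the number and locations of changes in the mean or the slope of a $d$-dimensional Gaussian sequence of length $T$. Our first procedure weakens the assumptions and strengthens the conclusions of both consistency theorems of Anastasiou and Papanastasiou. We then determine how small a change in the slope may be. Suppose that the change-points are $\delta$ apart, while those of any one component are $L\geq\delta$ apart. The usual requirement that $\delta^{3/2}$ times the size of a change exceed a multiple of $\sqrt{\log(Td)}$ is not necessary: $\delta^{3/2}$ can be replaced by $\delta\sqrt L$. For changes that affect at most $s$ components, and error probability $e^{-\ell}$, we obtain the minimax threshold up to constants when $s\leq\ell L/\delta$, and up to a factor $\sqrt{\log(e+L/\delta)}$ otherwise. We also obtain, up to constants and for all sparsities, the threshold for procedures that must adapt to $L$. It can be larger by a factor of order $L/\delta$. All upper bounds are attained in nearly linear time.
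\end{abstract}

\noindent{\bf Keywords:} Change-point detection; high-dimensional setting; minimax lower bound; piecewise-linear structure; super-resolution.

\section{Introduction}

In many multivariate data sequences, the feature that changes is a trend. The growth of prices or of infection counts speeds up or slows down, and it does so in different regions at slightly different dates. Such data have two time scales: each component changes rarely, but the change-points of the whole sequence are crowded. This paper asks how large the changes must be for all of them to be counted and located. We observe
\begin{equation}\label{model}
X_t=f_t+\epsilon_t\in\mathbb R^d,\qquad t=1,\ldots,T,
\end{equation}
where $f$ is deterministic and the $\epsilon_t$ are independent $\mathcal N(0,I_d)$ vectors. Known unequal variances are covered by rescaling. There are two scenarios.

\smallskip\noindent
{\bf (S1) Changes in the mean:} $k=0$ and $\nabla f_t=f_{t+1}-f_t$.\\
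{\bf (S2) Changes in the slope:} $k=1$ and $\nabla f_t=f_{t+1}-2f_t+f_{t-1}$.

\smallskip\noindent
Put $p=2k+1$. The change-points $r_1<\dots<r_N$ are the integers $t\in(k,T)$ with $\nabla f_t\neq0$, and $\theta_j=\nabla f_{r_j}$. Component $q$ changes at $r_j$ if $\theta_{j,q}\neq0$.

For univariate data, both scenarios are treated by Baranowski et al.\ (2019) and Anastasiou and Fryzlewicz (2022), and piecewise polynomials by Yu et al.\ (2022). It is classical that continuity of a piecewise-linear trend allows its change-points to be estimated at a parametric rate; see Feder (1975) and Chen (2021).

For multivariate data, Anastasiou and Papanastasiou (2022) introduced Multivariate Isolate-Detect (MID). Let $\delta_T$ be the smallest spacing and $\underline f_T=\min_j\|\theta_j\|_\infty$. Their two main results, Theorem 2.1 for (S1) and Theorem 2.2 for (S2), assume that
\begin{equation}\label{AP}
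\delta_T^{p/2}\underline f_T\geq\underline C\sqrt{\log(Td^{1/4})}.
\end{equation}
They state that, with probability $1-\mathcal O(1/T)$, MID finds $N$ and locates $r_j$ within $\mathcal O(\{\log(Td^{1/4})/\theta_{j,q_j}^2\}^{1/p})$, where $q_j$ is the component that triggered the detection.

Much more is known in (S1). Wang and Samworth (2018) project the data on an estimated sparse direction, and Liu et al.\ (2021) give the minimax testing rate for one change. Pilliat et al.\ (2023) give the optimal condition for multiple changes in terms of their sparsity and the distance to the nearest change in any component; see also Moen et al.\ (2024). More recently, Maeng et al.\ (2026) propose a sparsity-adaptive bottom-up method, and Reale et al.\ (2027) obtain sharp exponents for dating one change. Bastian et al.\ (2026) use component-wise spacings and report intervals for each component separately, without pooling weak changes. In (S2) we know of no sharp high-dimensional threshold for multiple changes, even in terms of a single spacing.

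We prove three results. Theorem \ref{thm1} covers both scenarios. It replaces \eqref{AP} by a weaker condition that pools the components and uses their individual spacings. It also improves the localization rate, by a polynomial factor in (S2). The other two results concern (S2), where an effect appears that has no counterpart in (S1). Moving a jump by $\delta$ alters only $\delta$ observations, whereas moving a change in the slope displaces the whole linear piece that follows it. Change-points can therefore be told apart even when the observations between them carry almost no information. We call this super-resolution. Theorem \ref{thm2} achieves it when a lower bound on the within-component spacing is known. Theorem \ref{thm3}, the main result, gives the thresholds with and without this knowledge, and shows that they differ polynomially.

Several ingredients are borrowed. Splitting Gaussian data by adding and subtracting noise is standard (Nemirovski, 2000). Projection on a learned direction follows Wang and Samworth (2018), and is related to sparse classification (Ingster et al., 2009). Our comparison of estimates across scales is in the spirit of Lepskii (1990), and shortest-first selection of intervals comes from Baranowski et al.\ (2019) and Pilliat et al.\ (2023). The Fourier estimator in the second procedure is of the type used by Jin (2008) and Carpentier and Verzelen (2019) to count non-zero means. One lower bound uses moment matching, as in Lepski et al.\ (1999) and Cai and Low (2011).

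Section \ref{sec2} presents the procedures and the theorems, and Section \ref{sec3} lists what remains open. The proofs are in the Appendix.

\section{Methodology and Theory}\label{sec2}

Throughout, $\ell\geq\max\{3,\log(T+\log d)\}$ is given, and the target error probability is $e^{-\ell}\leq1/T$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the Euclidean norm.

\subsection{Methodology}\label{method}

Generate a standard Gaussian array $W$ independently of the data. Then $X'=X+W$ and $X''=X-W$ are independent, with mean $f$ and noise variance 2. Call a pair of integers $(b,m)$ \emph{admissible} if $m\geq1$ and $k+m\leq b\leq T-m$, and let $I_{b,m}=\{t\in\mathbb Z:|t-b|<m\}$. With $K(x)=(1-x^2)_+^2$, define the $\mathbb R^d$-valued contrasts
\[
U_{b,m}(X)=\sum_{t\in I_{b,m}}K\Big(\frac{t-b}m\Big)\nabla X_t,\qquad
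V_{b,m}(X)=\sum_{t\in I_{b,m}}(t-b)K\Big(\frac{t-b}m\Big)\nabla X_t .
\]
The second is used only in (S2). If a component has a single change in $I_{b,m}$, of size $\vartheta$ at $b+t$, its two contrasts have means $\vartheta K(t/m)$ and $t\vartheta K(t/m)$.

We have $|K'|\leq2$, and both $K(x)$ and $xK(x)$ have 8-Lipschitz derivatives. Summation by parts leaves at most $3m$ non-zero coefficients. Hence, for $X'$ or $X''$, each component satisfies
\begin{equation}\label{sd}
{\rm sd}(U_{b,m})\leq20m^{-p/2},\qquad {\rm sd}(V_{b,m})\leq20m^{-1/2}\quad\text{(the latter in (S2))}.
\end{equation}
Finally, put $\iota(x,H)=x$ in (S1) and $\iota(x,H)=x^2H$ in (S2). This is the order of the information, in a window of length $H$, for distinguishing two unit changes that are $x$ apart.

\medskip\noindent{\bf Procedure 1 (projection).} Its only input besides the data is $\ell$.

\noindent{\bf Step 1: Directions.} Let $\mathcal G$ consist of 0 and the numbers $2^i$, $i\in\mathbb Z$, in $[T^{-2},200\sqrt{\log(ed)}]$. Take $\lambda\in\mathcal G$ and powers of two $1\leq h\leq H$ with $(b,H)$ admissible. Put $Y=U_{b,H}(X')$. For each power of two $m\in[h,H]$, put $\sigma_m=40\,\iota(m,H)^{-1/2}$ and
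\[
Y_m^\pm=U_{b,m}(X')\ \text{ in (S1)},\qquad Y_m^\pm=Y\pm V_{b,H}(X')/m\ \text{ in (S2)}.
\]
Separately in each component, let $\tilde Y$ be the point nearest to $Y$ in the interval
\begin{equation}\label{clip}
\Big[\max_{m,\pm}\min(Y_m^\pm,-32\sigma_m),\ \min_{m,\pm}\max(Y_m^\pm,32\sigma_m)\Big],
\end{equation}
and set $w={\rm sign}(\tilde Y)(|\tilde Y|-\lambda)_+$. The clipping suppresses components that change near $b$ but not at $b$, however large their changes are. Let $\mathcal W_b$ collect the vectors $w/\|w\|$, $w\neq0$, over all $(h,H,\lambda)$.

\noindent{\bf Step 2: Detection.} Put $\zeta=100\sqrt\ell$. For admissible $(b,h)$ with $h$ a power of two, call $I_{b,h}$ significant if $|\langle u,U_{b,h}(X'')\rangle|>\zeta h^{-p/2}$ for some $u\in\mathcal W_b$. Go through the significant intervals from shortest to longest, keeping each one that is disjoint from those already kept. Denote the kept intervals by $J_1,\ldots,J_{\hat N}$ and their centres by $b_1<\dots<b_{\hat N}$. In (S1), return $\hat r_j=b_j$.

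\noindent{\bf Step 3: Refinement in (S2).} With $b_0=1$ and $b_{\hat N+1}=T$, put $m_j=\lceil\frac12\min(b_j-b_{j-1},b_{j+1}-b_j)\rceil$. Choose $u\in\bigcup_{b\in J_j}\mathcal W_b$ to maximize $|\langle u,U_{b_j,m_j}(X'')\rangle|$, and return
\[
\hat r_j=b_j+\langle u,V_{b_j,m_j}(X'')\rangle\big/\langle u,U_{b_j,m_j}(X'')\rangle .
\]

\medskip\noindent{\bf Procedure 2 (deconvolution).} This is for (S2). Its further inputs are integers $\delta\leq L$ and $s\leq d$, which bound the two spacings and the sparsity. Put
\[
H=\lceil L/2\rceil,\qquad\Lambda=\log(e+s/\ell),\qquad\gamma=\frac\delta H\sqrt{2\log(e+d/\ell)},
\]
\[
\phi(y)=\int_{-1}^1(1-|\tau|)\,e^{\Lambda\tau^2/8}\cos\big(\tfrac12\sqrt\Lambda\,\tau y\big)\,d\tau .
\]
For each $b$ with $(b,H)$ admissible, let $Y=\delta\sqrt H\,U_{b,H}(X')/20$ and $w_q=(|Y_q|-\gamma)_+$. Let $V$ be $\sqrt H\,V_{b,H}(X'')/20$ plus independent centred Gaussian noise that makes its covariance exactly $I_d$; this is possible by \eqref{sd}. Compute
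\[
S_b=\sum_{q:\,w_q\leq32\sqrt\Lambda}w_q^2\,\phi(V_q),\qquad
S_b^*=\sum_{q:\,w_q>32\sqrt\Lambda}w_q^2\,\ind\{|V_q|\leq w_q/16\}.
\]
The first sum handles changes that are too weak to be dated individually. Flag $b$ if $S_b>C_*(\ell+s/\Lambda)$ or $S_b^*>C_*\ell$, where $C_*$ is the absolute constant in \eqref{approx}. Split the flagged points into groups at all gaps longer than $\delta/2$, and return one point from each group.

The contrasts are moving sums with polynomial weights, so they can be obtained from cumulative sums. Procedure 1 then needs $\mathcal O(dT\ell^4)$ operations. Procedure 2 needs $\mathcal O(dT)$ operations and evaluations of $\phi$.

\subsection{Theory}

\subsubsection{Scenarios (S1) and (S2) with unknown spacings}

Put $r_0=k$, $r_{N+1}=T$ and $\delta_j=\min(r_j-r_{j-1},r_{j+1}-r_j)$. Let $L_j$ be the largest integer such that $(r_j,L_j)$ is admissible and no component changes more than once in $I_{r_j,L_j}$. Let $x_{j,q}$ be the distance from $r_j$ to the nearest other change of component $q$, capped at $L_j$. Then $\delta_j\leq x_{j,q}\leq L_j$. With $\iota_{j,q}=\iota(x_{j,q},L_j)$ and $c_0=2^{-22}$, define
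\begin{gather*}
E_j(a)=\sum_{q=1}^d\theta_{j,q}^2\ind\{|\theta_{j,q}|\geq a\},\qquad
D_j(a)=\sum_{q=1}^d\frac{\exp(-c_0a^2\iota_{j,q})}{\iota_{j,q}},\\
\kappa_j^2=\max_{a\geq0}\frac{E_j(a)^2}{E_j(a)+D_j(a)} .
\end{gather*}
Here $E_j$ is the signal that survives thresholding at level $a$, and $D_j$ measures the noise let in with it. We use the following assumption.
\begin{itemize}
\item[(A)] $\delta_j^{\,p}\kappa_j^2\geq\underline C\,\ell$ for every $j$, where $\underline C$ is a sufficiently large absolute constant.
\end{itemize}

\begin{theorem}\label{thm1}
For every signal in \eqref{model}, Procedure 1 has $\Prob(\hat N\leq N)\geq1-e^{-\ell}$. If (A) holds, then with probability at least $1-e^{-\ell}$ we have $\hat N=N$ and, for every $j$,
\[
|\hat r_j-r_j|\leq\frac{C\ell}{\kappa_j^2}\quad\text{in (S1)},\qquad
|\hat r_j-r_j|\leq\frac C{\kappa_j}\sqrt{\frac\ell{\delta_j}}\quad\text{in (S2)}.
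\]
\end{theorem}

The theorem implies both guarantees proved for MID. Indeed, $\iota_{j,q}\geq\delta_j^p$, so
\begin{equation}\label{crude}
D_j(a)\leq d\,\delta_j^{-p}\exp(-c_0a^2\delta_j^p).
\end{equation}
Take the smallest permitted $\ell$ and $a=\|\theta_j\|_\infty$. Our convention $r_0=k$ changes the spacing by at most a factor of two. So under \eqref{AP} with a large constant, $D_j(a)\leq a^2\leq E_j(a)$. Thus $\kappa_j^2\geq\|\theta_j\|_\infty^2/2$ and (A) holds. In (S2), an error of order $h=(\ell/\|\theta_j\|_\infty^2)^{1/3}$ is replaced by $h\sqrt{h/\delta_j}$. For $\delta_j\asymp T$ and $\|\theta_j\|_\infty\asymp1/T$, this is $T^{1/2}$ in place of $T^{2/3}$, up to logarithms.

Assumption (A) also holds if each $\theta_j$ has at most $s_j$ non-zero entries and
\begin{equation}\label{PCV}
\delta_j^{\,p}\|\theta_j\|^2\geq C\big\{s_j\log\big(1+\sqrt{d\ell}/s_j\big)+\ell\big\}.
\end{equation}
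To see this, take $a^2=\|\theta_j\|^2/(2s_j)$, so that $E_j(a)\geq\|\theta_j\|^2/2$. Then use \eqref{crude} and, with $v=\delta_j^p\|\theta_j\|^2/s_j$ and $z=\sqrt{d\ell}/s_j$, the implication
\begin{equation}\label{elem}
v\geq C\log(1+z)\ \text{ and }\ cC\geq2\quad\Longrightarrow\quad v^2e^{cv}\geq C^2z^2,
\end{equation}
which follows from $(1+z)\log(1+z)\geq z$. In (S1), \eqref{PCV} is the condition of Pilliat et al.\ (2023) at error probability $e^{-\ell}$.

\subsubsection{Scenario (S2) with known spacings}

For integers $1\leq\delta\leq L$ and $1\leq s\leq d$, let $\F(\delta,L,s,\Delta)$ be the class of signals in (S2) such that
\begin{itemize}
\item distinct change-points are at least $\delta$ apart;
\item the changes of any one component are at least $L$ apart, and at least $L$ away from 1 and $T$;
\item every $\theta_j$ has at most $s$ non-zero entries, and $\|\theta_j\|\geq\Delta$.
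\end{itemize}
For a sufficiently large absolute constant $\underline C$, consider the conditions
\begin{itemize}
\item[(B1)] $\delta^2L\,\|\theta_j\|_\infty^2\geq\underline C(\ell+\log d)$;
\item[(B2)] $\displaystyle\|\theta_j\|^2\geq\underline C\Big\{\frac{s\log(e+d/\ell)}{L^3}+\frac{\ell+s/\Lambda}{\delta^2L}\Big\}$.
\end{itemize}

\begin{theorem}\label{thm2}
Let $f\in\F(\delta,L,s,0)$, and suppose that each change-point satisfies (B1) or (B2). Then Procedure 2 has
\[
\Prob\Big(\hat N=N,\ \max_j|\hat r_j-r_j|<\delta/4\Big)\geq1-e^{-\ell}.
\]
\end{theorem}

Taking $s=d$ imposes no sparsity. Condition (B1) then replaces $\delta^{3/2}$ in \eqref{AP} by $\delta\sqrt L$. The procedure can also be run with any smaller $\delta$ for which the conditions hold. Under (B1) this gives an error of order $\sqrt{(\ell+\log d)/L}\,/\underline f_T$, which does not involve $\delta$.

\subsubsection{Minimax thresholds in Scenario (S2)}

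Say that a possibly randomized estimator \emph{succeeds} on a class if $\Prob(\hat N\neq N)\leq e^{-\ell}$ for every signal in it. Let $\Dmm$ be the infimum of the $\Delta$ for which some estimator succeeds on $\F(\delta,L,s,\Delta)$. Let $\Dad$ be the same infimum when the estimator must also succeed on $\F(\delta,\delta,s,\Delta')$ for some finite $\Delta'$. This is a very weak form of adaptation to $L$: if the assumed $L$ is wrong, the estimator need only count changes that are sufficiently large. Put
\[
M=\frac L\delta,\qquad\Psi_0=\frac s{L^3}\log\Big(1+\frac{\sqrt{d\ell M^3}}s\Big).
\]

\begin{theorem}\label{thm3}
Let $3\leq s\leq d$ and $1\leq\delta\leq L\leq T/23$.
\begin{itemize}
\item[(a)] For all these values,
\[
\Dad^2\asymp\Psi_0+\frac{\ell M+\sqrt{s\ell M}}{\delta^2L},
\]
and Procedure 1 attains this rate.
\item[(b)] If $s\leq\ell M$, then
\[
\Dmm^2\asymp\Psi_0+\frac1{\delta^2L}\Big\{\ell+\frac s{\log(e+s/\ell)}\Big\},
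\]
and Procedure 2 attains this rate.
\item[(c)] For every $s$, with $\Psi=\Psi_0+\big(\ell+\min\{s/\Lambda,\sqrt{s\ell M}\}\big)/(\delta^2L)$,
\[
c\,\Psi\big/\sqrt{\log(e+M)}\leq\Dmm^2\leq C\,\Psi .
\]
\end{itemize}
\end{theorem}

When $L=\delta$, both squared thresholds are of order $\delta^{-3}\{s\log(1+\sqrt{d\ell}/s)+\ell\}$. So \eqref{PCV} is the sharp replacement for \eqref{AP} in terms of a single spacing. When $L\gg\delta$, the thresholds separate. If $s\leq\ell$ and $\Psi_0\leq\ell/(\delta^2L)$, then $\Dad^2/\Dmm^2\asymp M$.

As an example, let $d=T$, $s\asymp T^{1/4}$, $\delta\asymp T^{1/2}$, $L\asymp T$ and $\ell\asymp\log T$. For changes spread evenly over $s$ components, \eqref{AP} requires $\Delta^2$ to be of order $T^{-5/4}\log T$. In contrast,
\[
\Dad^2\asymp T^{-3/2}\log T,\qquad\Dmm^2\asymp T^{-7/4}/\log T .
\]

\section{Conclusion}\label{sec3}

The assumptions and the localization rates of both MID theorems can be improved by one procedure. For changes in the slope, the requirement $\delta^3\Delta^2\geq c\ell$ is unavoidable for procedures that adapt to the within-component spacing. It is not an information limit when that spacing is known.

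The minimax threshold is not completely settled: for $s>\ell M$, Theorem \ref{thm3}(c) leaves a gap of at most $\sqrt{\log(e+M)}$. We claim no optimality for the localization bounds. The results assume independent Gaussian noise with known variances. The constants were chosen for the proofs, and would need calibration before use on data.

\appendix
\section{Proof of Theorem \ref{thm1}}

We repeatedly use $\Prob(|Z|>z)\leq e^{-z^2/(2\sigma^2)}$ for a centred normal $Z$ with standard deviation at most $\sigma$.

\begin{lemma}\label{lem1}
Let $\Xi_1,\ldots,\Xi_d$ be independent, with $\Prob(\Xi_q>z)\leq C_0e^{-z^2/(2\varsigma_q^2)}$ for all $z\geq0$, where $\varsigma_q\leq\varsigma$. For $\lambda\geq0$, with probability at least $1-e^{-3\ell}$,
\[
\sum_q(\Xi_q-\lambda)_+^2\leq4C_0\sum_q\varsigma_q^2e^{-\lambda^2/(2\varsigma_q^2)}+12\varsigma^2\ell .
\]
\end{lemma}
\begin{proof}
The $q$th summand $G_q$ has $\Prob(G_q>y)\leq C_0e^{-(\lambda^2+y)/(2\varsigma_q^2)}$. For $t=1/(4\varsigma^2)$, integration gives $\E e^{tG_q}\leq1+4C_0t\varsigma_q^2e^{-\lambda^2/(2\varsigma_q^2)}$. Multiply over $q$ and apply Markov's inequality.
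\end{proof}

\begin{lemma}\label{lem2}
There are absolute constants $c_1,C_1>0$ such that, if $1\leq h\leq\delta_j$ is a power of two and $h^p\kappa_j^2\geq C_1\ell$, then with probability at least $1-3e^{-3\ell}$ some $u_j\in\mathcal W_{r_j}$ has $\langle u_j,\theta_j\rangle\geq c_1\kappa_j$.
\end{lemma}
\begin{proof}
{\bf Step 1: Choice of $H$ and $\lambda$.} Write $\theta=\theta_j$, with entries $\theta_q$. Let $H$ and $m_q$ be the largest powers of two not exceeding $L_j$ and $x_{j,q}$, respectively. Then $h\leq m_q\leq H$ and $\sigma_{m_q}^2\leq12800/\iota_{j,q}$. Let $a$ attain the maximum defining $\kappa_j$, and let $\lambda$ be the largest element of $\mathcal G$ not exceeding $a/4$. Put
\[
E=E_j(4\lambda)\geq E_j(a),\qquad D=\sum_q\sigma_{m_q}^2\exp\{-\lambda^2/(4\sigma_{m_q}^2)\}.
\]
If $\lambda=0$, then $a<8T^{-2}$ and $a^2\iota_{j,q}\leq64$, so $D\leq CD_j(a)$. If $\lambda=\max\mathcal G$, then $\lambda\geq100\sqrt{\log(ed)}$, and $\sigma_m\leq40$ gives $D\leq1600\leq a^2\leq E_j(a)$. Otherwise $\lambda>a/8$, and $D\leq CD_j(a)$ by the choice of $c_0$. Since $\sigma_h\leq40h^{-p/2}$, in every case
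\begin{equation}\label{small}
\frac{E^2}{E+D}\geq c\kappa_j^2\geq c'C_1\sigma_h^2\ell .
\end{equation}
Let $w$ be the vector built from $(r_j,h,H,\lambda)$. Write $Z_q$ and $Z^\pm_{m,q}$ for the noise in component $q$ of $Y$ and $Y_m^\pm$. By \eqref{sd}, their standard deviations are at most $\sigma_H$ and $\sigma_m$.

{\bf Step 2: The norm of $w$.} Let $\Xi_q=\max(|Z_q|,|Z_{m_q,q}^+|,|Z_{m_q,q}^-|,32\sigma_{m_q})$ and $G_q=(\Xi_q-\lambda)_+^2$. We claim that $w_q^2\leq2w_q\theta_q+G_q$.

First let component $q$ have no change in $I_{r_j,H}\setminus\{r_j\}$. Then $Y_q=\theta_q+Z_q$. Also $w_qY_q\geq0$ and $|w_q|\leq(|Y_q|-\lambda)_+$, so
\[
w_q^2\leq w_qY_q-\lambda|w_q|\leq w_q\theta_q+|w_q|(|Z_q|-\lambda)_+\leq w_q\theta_q+\tfrac12w_q^2+\tfrac12G_q .
\]
Otherwise its only change in $I_{r_j,H}$ is at $r_j+t$, with $|t|\geq m_q$, and $\theta_q=0$. By symmetry, let this change have size $\vartheta>0$. Then $\E Y_q\geq0$, so $\tilde Y_q\geq\min(Y_q,0)\geq-|Z_q|$. One of $Y^\pm_{m_q,q}$ has non-positive mean: it is 0 in (S1) and $\vartheta K(t/H)(1-|t|/m_q)$ in (S2). So the right end of \eqref{clip} is at most $\Xi_q$. Thus $|\tilde Y_q|\leq\Xi_q$ and $w_q^2\leq G_q$, which proves the claim.

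Lemma \ref{lem1} applies with $\varsigma_q=\sigma_{m_q}$, $\varsigma=\sigma_h$ and an absolute $C_0$. With \eqref{small}, it gives, with probability at least $1-e^{-3\ell}$,
\begin{equation}\label{norm}
\|w\|^2\leq2\langle w,\theta\rangle+C(E+D).
\end{equation}

{\bf Step 3: The symmetric part of $\langle w,\theta\rangle$.} The weight is a function $\psi$ of $(Y_q,(Y_{m,q}^\pm)_m)$ that is odd and non-decreasing in each argument. If $\theta_q\neq0$, then $m_q=H$ and all these arguments have mean $\theta_q$. Let $\psi_q$ be the value of $\psi$ at the noise terms alone. Then
\[
w_q\theta_q=\theta_q\psi_q+\eta_q,\qquad\eta_q\geq0,
\]
where $\psi_q$ is symmetric and $|\psi_q|\leq(|Z_q|-\lambda)_+$. Write $\sigma=\sigma_H$. For $y\geq0$, the $\mathcal N(0,\sigma^2)$ density at $y+\lambda$ is at most $e^{-\lambda^2/(2\sigma^2)}$ times its value at $y$. Hence
\[
\E e^{-t\theta_q\psi_q}=\E\cosh(t\theta_q\psi_q)\leq1+e^{-\lambda^2/(2\sigma^2)}\big(e^{t^2\theta_q^2\sigma^2/2}-1\big).
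\]
This is always at most $e^{t^2\theta_q^2\sigma^2/2}$. Suppose that $|\theta_q|<4\lambda$ and $\varrho=32t^2\sigma^4\leq1$. The inequality $e^{\varrho y}-1\leq\varrho e^y$, at $y=\lambda^2/(4\sigma^2)$, then gives the bound $1+\varrho e^{-\lambda^2/(4\sigma^2)}$. So $Q=\sum_q\theta_q\psi_q$ satisfies $\E e^{-tQ}\leq\exp\{32t^2\sigma^2(E+D)\}$. Take $t=E/\{1024\sigma^2(E+D)\}$. By \eqref{small}, for large $C_1$,
\[
\Prob(Q\leq-E/16)\leq e^{-tE/32}\leq e^{-3\ell}.
\]

{\bf Step 4: The positive part.} Let $\theta_q\neq0$ and $|\theta_q|\geq4\lambda$. Put $z_q=\theta_q^2/(64\sigma_h^2)$ and $F_q=\{\eta_q<\theta_q^2/4\}$. We show that $\Prob(F_q)\leq e^{-\max(4,z_q)}$. By symmetry, let $\theta_q>0$.

If $\theta_q\leq16\sigma_H$, then $z_q\leq4$. On $\{|Z_q|\leq16\sigma_H\}$ no clipping occurs in $w_q$ or in $\psi_q$, so $w_q-\psi_q\geq\theta_q-2\lambda\geq\theta_q/2$. Thus $\Prob(F_q)\leq e^{-128}$.

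If $\theta_q>16\sigma_H$, suppose that $|Z_q|\leq\theta_q/4$, and that $|Z_{m,q}^\pm|\leq\theta_q/4$ for every $m$ with $16\sigma_m<\theta_q$. Then $\tilde Y_q\geq3\theta_q/4$, so $w_q\geq\theta_q/2$, while $\psi_q\leq\theta_q/4$. Hence
\[
\Prob(F_q)\leq3\sum_{m:\,16\sigma_m<\theta_q}\exp\{-\theta_q^2/(32\sigma_m^2)\}.
\]
The numbers $\theta_q^2/(32\sigma_m^2)$ are at least $y=\max(8,2z_q)$, and they at least double from one $m$ to the next. So $\Prob(F_q)\leq4e^{-y}\leq e^{-y/2}$, as required.

It follows that $\E\exp(z_q\ind_{F_q}/2)\leq1+\frac12z_qe^{z_q/2-\max(4,z_q)}\leq e^{z_q/8}$. Summing over these $q$, Markov's inequality and \eqref{small} give
\[
\Prob\Big(\sum z_q\ind_{F_q}\geq\tfrac12\sum z_q\Big)\leq\exp\{-E/(512\sigma_h^2)\}\leq e^{-3\ell}.
\]
Outside this event, $\sum\eta_q\geq E/8$. With Step 3, $\langle w,\theta\rangle\geq E/16$. Now \eqref{norm} gives $\langle w,\theta\rangle^2/\|w\|^2\geq cE^2/(E+D)$, and \eqref{small} completes the proof.
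\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
{\bf Step 1: No false detections.} Condition on $X'$. There are at most $T^3|\mathcal G|\leq e^{5\ell}$ directions and at most $e^{2\ell}$ admissible pairs. By \eqref{sd}, outside an event of probability at most $2e^{7\ell-12.5\ell}$, all directions $u$ and all admissible $(b,m)$ satisfy
\begin{equation}\label{noise}
|\langle u,U_{b,m}(X''-f)\rangle|\leq\zeta m^{-p/2}\quad\text{and, in (S2),}\quad|\langle u,V_{b,m}(X''-f)\rangle|\leq\zeta m^{-1/2}.
\end{equation}
Every significant interval then contains a change-point. The kept intervals are disjoint, so $\hat N\leq N$.

{\bf Step 2: Detection.} Enlarge $C_1$ so that $c_1\sqrt{C_1}>200$. Let $h_j\geq1$ be the smallest power of two with $h_j^p\kappa_j^2\geq C_1\ell$. Under (A), either $h_j=1$ or
\[
h_j\leq2(C_1\ell/\kappa_j^2)^{1/p}\leq\delta_j/100 .
\]
So Lemma \ref{lem2} applies to every $j$. Its conclusions and \eqref{noise} hold together with probability at least $1-3e^{-2\ell}-2e^{-5.5\ell}\geq1-e^{-\ell}$. We work on this event.

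Since $U_{r_j,h_j}(f)=\theta_j$ and $c_1\kappa_j>2\zeta h_j^{-p/2}$, the interval $I_{r_j,h_j}$ is significant. It therefore meets a kept interval that is no longer than itself. That interval lies within $3(h_j-1)<\delta_j$ of $r_j$, and it contains a change-point. So it contains $r_j$ and no other. Hence $\hat N=N$, $r_j\in J_j$ and $|b_j-r_j|\leq h_j-1$. This settles (S1).

{\bf Step 3: Refinement.} In (S2), $|b_i-r_i|\leq\delta_i/100$ for every $i$, so each estimated gap is within 2\% of the true one. Thus $m_j\geq0.49\delta_j$ and $m_j-1\leq0.51\delta_j$. The only change-point in $I_{b_j,m_j}$ is $r_j$, and $K((r_j-b_j)/m_j)\geq1/2$. Write $U,V$ for the contrasts of $X''$ at $(b_j,m_j)$. As $u_j$ is a candidate, the chosen $u$ has
\[
|\langle u,U\rangle|\geq c_1\kappa_j/2-\zeta m_j^{-3/2}\geq c_1\kappa_j/4
\]
by (A). The vector $V-(r_j-b_j)U$ has no signal part. By \eqref{noise},
\[
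|\hat r_j-r_j|=\frac{|\langle u,V-(r_j-b_j)U\rangle|}{|\langle u,U\rangle|}\leq\frac{8\zeta}{c_1\kappa_j\sqrt{m_j}} .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm2}}

\begin{proof}
Put $\Gamma=\ell+s/\Lambda$. Fix $b$, with $(b,H)$ admissible, that is either a change-point or at least $\delta/4$ away from all of them. Let $\mathcal A$ be the set of components that change at $b$; it is empty in the second case. We show that, for an absolute constant $C_*$, with probability at least $1-4e^{-3\ell}$,
\begin{equation}\label{approx}
\Big|S_b-\sum_{q\in\mathcal A:\,w_q\leq32\sqrt\Lambda}w_q^2\Big|\leq C_*\Gamma,\qquad
\Big|S_b^*-\sum_{q\in\mathcal A:\,w_q>32\sqrt\Lambda}w_q^2\Big|\leq C_*\ell .
\end{equation}

{\bf Step 1: Screening.} Write $\alpha=\E Y$ and $\beta=\E V$. Each component changes at most once in $I_{b,H}$. If it does not change there, then $\alpha_q=\beta_q=0$. If it changes at $b+x_q\delta$, then $\beta_q=x_q\alpha_q$. For the changing components outside $\mathcal A$ we have $|x_q|\geq1/4$ and
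\begin{equation}\label{pack}
\sum x_q^{-2}\leq2s\sum_{i\geq0}(i+1/4)^{-2}\leq35s .
\end{equation}
Let $\xi_q=(|Y_q-\alpha_q|-\gamma)_+$. Then
\begin{equation}\label{sandwich}
|\alpha_q|-2\gamma-\xi_q\leq w_q\leq|\alpha_q|+\xi_q .
\end{equation}
By \eqref{sd}, ${\rm sd}(Y_q)\leq\delta/H\leq2$. So Lemma \ref{lem1} gives $\|\xi\|^2\leq64\ell$ with probability at least $1-e^{-3\ell}$. Condition on such a $Y$; the $V_q$ remain independent $\mathcal N(\beta_q,1)$ variables.

Split the components outside $\mathcal A$ with $w_q>0$ into $\mathcal B=\{q:w_q>2|\alpha_q|\}$ and the rest, $\mathcal R$. By \eqref{sandwich}, $w_q\leq2\xi_q$ on $\mathcal B$. Therefore
\begin{equation}\label{BR}
\sum_{q\in\mathcal B}w_q^2\leq256\ell,\qquad|\beta_q|\geq w_q|x_q|/2\quad\text{for }q\in\mathcal R .
\end{equation}

{\bf Step 2: Weak components.} Sums in this step are over $q$ with $w_q\leq32\sqrt\Lambda$. Since $\E\cos(\tau V_q)=e^{-\tau^2/2}\cos(\tau\beta_q)$,
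\[
\E\phi(V_q)=\Big\{\frac{\sin(\sqrt\Lambda\,\beta_q/4)}{\sqrt\Lambda\,\beta_q/4}\Big\}^2 .
\]
This equals 1 on $\mathcal A$, and it always lies between 0 and $\min\{1,16/(\Lambda\beta_q^2)\}$. By \eqref{pack} and \eqref{BR},
\[
0\leq\E S_b-\sum_{q\in\mathcal A}w_q^2\leq256\ell+\frac{64}\Lambda\sum_{q\in\mathcal R}x_q^{-2}\leq C\Gamma .
\]
We have $|\phi|\leq e^{\Lambda/8}$, and integration by parts gives $|y\phi(y)|\leq C\Lambda e^{\Lambda/8}$. So $|\phi(y)|\leq Ce^{\Lambda/4}/(1+|y|)$. As $1+|\beta_q|\leq(1+|V_q|)(1+|V_q-\beta_q|)$, we get $\E\phi(V_q)^2\leq Ce^{\Lambda/2}/(1+\beta_q^2)$. Hence
\[
{\rm var}(S_b)\leq C\Lambda e^{\Lambda/2}\sum_q\frac{w_q^2}{1+\beta_q^2}\leq C\Lambda^2e^{\Lambda/2}(s+\ell),
\]
by $|\mathcal A|\leq s$, \eqref{pack} and \eqref{BR}. Each summand of $S_b$ is bounded by $C\Lambda e^{\Lambda/4}$, and $\ell e^\Lambda=e\ell+s$. By Bernstein's inequality, with probability at least $1-2e^{-3\ell}$,
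\[
|S_b-\E S_b|\leq C\Lambda e^{\Lambda/4}\sqrt{(s+\ell)\ell}\leq C\ell\Lambda e^{3\Lambda/4}\leq C\ell e^\Lambda/\Lambda\leq C\Gamma .
\]

{\bf Step 3: Strong components.} Now let $w_q>32\sqrt\Lambda$. For $q\in\mathcal A$, put $F_q=\{|V_q|>w_q/16\}$ and $y_q=1$. For $q\in\mathcal R$, put $F_q=\{|V_q|\leq w_q/16\}$ and $y_q=16x_q^2\geq1$. In the latter case, $F_q$ forces $|V_q-\beta_q|\geq w_q|x_q|/4$. So in both cases $\Prob(F_q)\leq e^{-w_q^2y_q/512}$, and
\[
\E\exp(w_q^2\ind_{F_q}/1024)\leq1+e^{-\Lambda y_q}\leq1+e^{-\Lambda}/y_q .
\]
By \eqref{pack}, $e^{-\Lambda}\sum1/y_q\leq4se^{-\Lambda}\leq4\ell$. Markov's inequality gives $\sum w_q^2\ind_{F_q}\leq C\ell$ with probability at least $1-e^{-3\ell}$. The set $\mathcal B$ contributes at most $256\ell$ to $S_b^*$. This proves \eqref{approx}.

{\bf Step 4: Conclusion.} With probability at least $1-4Te^{-3\ell}\geq1-e^{-\ell}$, both \eqref{approx} and $\|\xi\|^2\leq64\ell$ hold at every such $b$. Then no point at least $\delta/4$ away from all change-points is flagged.

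Let $b=r_j$. The pair $(b,H)$ is admissible, and $\alpha_q=\delta\sqrt H\,\theta_{j,q}/20$ on $\mathcal A$. Under (B1), \eqref{sandwich} and $\gamma^2+\Lambda\leq C\log(e+d)$ show that some $q\in\mathcal A$ has $w_q^2>1024\Lambda+2C_*\ell$. So $S_b^*>C_*\ell$. Under (B2), $\sum_{\mathcal A}\alpha_q^2\geq c\,\underline C(s\gamma^2+\Gamma)$. Then \eqref{sandwich} gives
\[
\Big(\sum_{\mathcal A}w_q^2\Big)^{1/2}\geq\Big(\sum_{\mathcal A}\alpha_q^2\Big)^{1/2}-2\gamma\sqrt s-8\sqrt\ell>2\sqrt{C_*\Gamma},
\]
so one of the two sums over $\mathcal A$ in \eqref{approx} exceeds $2C_*\Gamma$. In either case $r_j$ is flagged.

Flagged points near the same change-point are less than $\delta/2$ apart, and those near different ones are more than $\delta/2$ apart. The groups therefore correspond one to one to the change-points.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

\begin{proof}
Put $z=\sqrt{d\ell M^3}/s$.

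{\bf Step 1: Upper bounds.} For $f\in\F(\delta,L,s,\Delta)$ we have $\delta_j\geq\delta$ and $L_j\geq L/2$. Take $a^2=\Delta^2/(2s)$, so that $E_j(a)\geq\Delta^2/2$. The $i$th change-point on either side of $r_j$ is at least $i\delta$ away, and it involves at most $s$ components. Treating $x_{j,q}=L_j$ and $x_{j,q}<L_j$ separately gives
\[
D_j(a)\leq\frac{8d}{L^3}\exp\Big(-\frac{c_0\Delta^2L^3}{16s}\Big)+\frac{7s}{\delta^2L}.
\]
With $v=\Delta^2L^3/s$, assumption (A) therefore follows from
\[
\delta^3\Delta^2\geq C\ell,\qquad(\delta^2L\Delta^2)^2\geq Cs\ell M,\qquad v^2e^{c_0v/16}\geq Cz^2 .
\]
By \eqref{elem}, these hold when $\Delta^2$ is a large multiple of the rate in (a). The same argument with $L=\delta$ shows that Procedure 1 meets the additional requirement in the definition of $\Dad$. This proves the upper bound in (a).

If $s\leq\ell M^{3/2}$, then $z^2\geq\max(1,d/\ell)$, so $\log(e+d/\ell)\leq2\log(1+z)$. Theorem \ref{thm2} then gives $\Dmm^2\leq C\{\Psi_0+(\ell+s/\Lambda)/(\delta^2L)\}$, which covers (b). If $s>\ell M$, part (a) gives $\Dmm^2\leq\Dad^2\leq C\{\Psi_0+\sqrt{s\ell M}/(\delta^2L)\}$. Moreover, $s/\Lambda\leq\sqrt{s\ell M}$ when $s\leq\ell M$, and $\sqrt{s\ell M}\leq s(\ell/s)^{1/6}\leq Cs/\Lambda$ when $s>\ell M^{3/2}$. The upper bound in (c) follows.

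{\bf Step 2: Reduction to testing.} Let $r=5L+1$, $r'=r+8L$ and $r''=r+16L\leq T-L$. For $a>0$ and an integer $|x|\leq4M$, define $\mu_x\in\mathbb R^T$ as follows. It equals $a(t-r-x\delta)_+$ for $t\leq r'$, is linear on $[r',r'']$, and vanishes from $r''$ onwards. Its changes are at $r+x\delta$, $r'$ and $r''$, and the first has size $a$. From now on, put
\[
u=a^2\delta^3,\qquad g=a^2\delta^2L=Mu,\qquad v=a^2L^3=M^3u .
\]
Let $\dot\mu$ equal $-a\delta$ on $(r,r']$, be linear on $[r',r'']$, and vanish outside $(r,r'')$. Then
\begin{equation}\label{expand}
\mu_x=\mu_0+x\dot\mu+\rho_x,\qquad\|\rho_x\|^2\leq u|x|^3,\qquad\|\dot\mu\|^2\leq16g,\qquad\|\mu_x\|^2\leq Cv,
\end{equation}
because $\rho_x$ has at most $|x|\delta$ non-zero entries, each at most $a|x|\delta$ in size. The average $\bar\mu=(\mu_1+\mu_{-1})/2$ has no change at $r$, and $\|\bar\mu-\mu_0\|^2\leq u$.

Each construction uses a set $\mathcal X$ of non-zero integers, equal to $\{-1,1\}$ except in Step 6. For each $x\in\mathcal X$, one component, called an anchor, is a fixed large multiple of $\mu_x$ under both hypotheses. The anchors make the changes at $r+x\delta$, $r'$ and $r''$ as large as we wish, and they do not affect any divergence. At most $s$ components are non-zero in total.

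Under the null prior, each other component is $0$, $\pm\mu_x$ with $x\in\mathcal X$, or $\bar\mu$. So $N=|\mathcal X|+2$. The signal lies in $\F(\delta,\delta,s,\Delta')$ for any prescribed $\Delta'$. It also lies in $\F(\delta,L,s,\Delta)$ if $\bar\mu$ is not used. Under the alternative prior, $\bar\mu$ is not used, and some number $n_0$ of components equal $\pm\mu_0$. If $n_0a^2\geq\Delta^2>0$, the signal lies in $\F(\delta,L,s,\Delta)$ and $N=|\mathcal X|+3$.

Let $P_0$ and $P_1$ be the two laws of the data. Suppose that
\begin{equation}\label{goal}
{\rm KL}(P_1,P_0)\leq\ell/4,\qquad\text{and}\qquad n_0a^2\geq\Delta^2\text{ with prior probability at least }1-e^{-\ell}.
\end{equation}
A successful estimator would give a test whose two error probabilities sum to at most $3e^{-\ell}$. For any test, this sum is at least $\frac12e^{-{\rm KL}(P_1,P_0)}$ (Tsybakov, 2009, Lemma 2.6), which exceeds $3e^{-\ell}$ because $\ell\geq3$. Hence \eqref{goal} implies $\Dad\geq\Delta$, and also $\Dmm\geq\Delta$ if $\bar\mu$ is not used.

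We use ${\rm KL}\leq\chi^2$ and the additivity of KL over independent components. We also use the following identity, for $Z\sim\mathcal N(0,I_T)$, reals $c_i$ and vectors $m_i$:
\begin{equation}\label{tensor}
\E\Big(\sum_ic_ie^{\langle m_i,Z\rangle-\|m_i\|^2/2}\Big)^2=\sum_{i,i'}c_ic_{i'}e^{\langle m_i,m_{i'}\rangle}=\sum_{n\geq0}\frac1{n!}\Big\|\sum_ic_im_i^{\otimes n}\Big\|^2 .
\end{equation}
On a ball of radius $\varrho$ about the origin, the first two derivatives of $m\mapsto m^{\otimes n}$ have norms at most $n\varrho^{n-1}$ and $n(n-1)\varrho^{n-2}$. Finally, by Chernoff's bound, a binomial variable with mean at least $8\ell$ is at least half its mean with probability at least $1-e^{-\ell}$.

{\bf Step 3: The terms $\ell$ and $\ell M$.} Use one further component, equal to $\mu_0$ under the alternative. If it equals $\mu_1$ under the null, then ${\rm KL}\leq Cg$, and $g=c\ell$ gives $\Dmm^2\geq c\ell/(\delta^2L)$. If it equals $\bar\mu$ under the null, then ${\rm KL}\leq u/2$, and $u=\ell/2$ gives $\Dad^2\geq\ell M/(2\delta^2L)$.

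{\bf Step 4: The term $\Psi_0$.} Form $s-2$ blocks of $B=\lfloor(d-2)/(s-2)\rfloor\geq d/(2s)$ components. Independently in each block, choose one component and one sign uniformly. Up to that sign, the component equals $\mu_0$ under the alternative, and $\mu_1$ or $\mu_{-1}$ with equal probabilities under the null. The rest of the block is zero. Thus $n_0=s-2$.

Take likelihood ratios of one block with respect to pure noise. The null ratio is at least $e^{-Cv}$, since $\cosh\geq1$. The difference of the two ratios is an average of $B$ independent centred terms. In \eqref{tensor} the term $n=0$ vanishes, and the random sign removes all odd $n$. So for one block,
\[
\chi^2\leq\frac{e^{Cv}}B\sum_{n\geq2}\frac1{n!}\big\|\mu_0^{\otimes n}-\tfrac12(\mu_1^{\otimes n}+\mu_{-1}^{\otimes n})\big\|^2 .
\]
Add and subtract $\bar\mu^{\otimes n}$, and use the derivative bounds with $\varrho^2=Cv$. The norm is at most
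\[
n\varrho^{n-1}\sqrt u+Cn^2\varrho^{n-2}g\leq Cn^2\varrho^{n-2}\sqrt{uv},
\]
since $g\leq\sqrt{uv}$. Thus $\chi^2\leq Cuv\,e^{Cv}/B$, and summing over the blocks gives ${\rm KL}\leq C\ell v^2e^{Cv}/z^2$. Take $v=c\log(1+z)$. As $\log(1+z)\leq z/\sqrt{1+z}$, we have ${\rm KL}\leq\ell/4$ for small $c$. Hence $\Dad^2\geq\Dmm^2\geq(s-2)v/L^3\geq c\Psi_0$.

{\bf Step 5: The term $\sqrt{s\ell M}$ in (a).} We may assume that $s/(\ell M)$ exceeds a large constant, since otherwise Step 3 suffices. Take $g=1$ and $\eta=c\sqrt{\ell M/s}\leq1/2$. Independently, each of $s-2$ components equals $\mu_1$ with probability $1-\eta$. Otherwise it equals $\mu_0$ under the alternative and $\bar\mu$ under the null.

The null density of one component is at least half that of $\mathcal N(\mu_1,I_T)$. The vectors $\mu_0-\mu_1$ and $\bar\mu-\mu_1$ have norms at most $C$, and they differ by at most $\sqrt u$. So \eqref{tensor} gives $\chi^2\leq C\eta^2u=C\eta^2/M$ per component, and ${\rm KL}\leq\ell/4$ for small $c$. The variable $n_0$ is binomial with mean $(s-2)\eta\geq8\ell$. Hence $\Dad^2\geq c\sqrt{s\ell M}/(\delta^2L)$, which completes (a).

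{\bf Step 6: Moment matching.} For (b) and (c) we may assume that $s/\ell$ exceeds a large constant, since otherwise Steps 3 and 4 suffice. Let
\[
R=\big\lceil2\log\{e+\min(s/\ell,M)\}\big\rceil,\qquad\mathcal X=\{x\in\mathbb Z:0<|x|\leq R\}.
\]
Then $R\leq4M$, $R^2\leq CM$ and $2R\leq s/2$. Put $F(y)=(y-\frac12)_+^6$, and let $F_R(y)=\sum_{i=0}^RF(i/R)\binom Riy^i(1-y)^{R-i}$ be its Bernstein polynomial. Define real numbers $\omega_x$ by
\[
F_R\big(\sin^2(\tau/2)\big)=\sum_{|x|\leq R}\omega_xe^{{\rm i}x\tau}.
\]
They satisfy
\begin{equation}\label{omega}
\sum_x\omega_xx^n=0\quad(0\leq n\leq R),\qquad|\omega_x|\leq C(1+|x|)^{-5},\qquad\omega_0\geq c .
\end{equation}
The first property holds because only $i>R/2$ contribute to $F_R$, so the function is $\mathcal O(|\tau|^{R+1})$ at zero. For the second, the derivatives of a Bernstein polynomial are bounded on $[0,1]$ by the suprema of the corresponding derivatives of $F$. The first five derivatives in $\tau$ are therefore bounded uniformly in $R$, and we integrate by parts. The third holds because $F_R\geq F$ by Jensen's inequality.

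Let $\nu_0$ be the probability distribution on $\mathcal X$ proportional to $(1+|x|)^{-5}$. Put
\[
\nu_1=\nu_0+\eta\omega,\qquad\eta=c\min\big\{1,\sqrt{\ell MR/s}\big\}.
\]
By \eqref{omega}, $\nu_1$ is a probability distribution on $\mathcal X\cup\{0\}$ for small $c$. Independently, each of $\lfloor s/2\rfloor$ components equals $\mu_x$, where $x$ is drawn from $\nu_0$ under the null and from $\nu_1$ under the alternative. Let $m_x=(x-1)\dot\mu-\rho_1$. By \eqref{expand}, $\|m_x\|^2\leq CgR^2$. Take $g=c'/R$, with $c'$ so small that $\|m_x\|^2\leq R/e^2$ for all $|x|\leq R$.

Let $\varphi_x$ and $\tilde\varphi_x$ be the densities of $\mathcal N(\mu_x,I_T)$ and $\mathcal N(\mu_0+x\dot\mu,I_T)$, and let $\varphi=\sum_x\nu_0(x)\varphi_x$. For one component, $\chi^2=\eta^2\int(\sum_x\omega_x\varphi_x)^2/\varphi$. Since $\varphi_0=\tilde\varphi_0$, the Cauchy--Schwarz inequality gives
\[
\int\frac{\{\sum_x\omega_x(\varphi_x-\tilde\varphi_x)\}^2}\varphi
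\leq\sum_{x\in\mathcal X}\frac{\omega_x^2}{\nu_0(x)}\int\frac{(\varphi_x-\tilde\varphi_x)^2}{\varphi_x}
=\sum_{x\in\mathcal X}\frac{\omega_x^2}{\nu_0(x)}\big(e^{\|\rho_x\|^2}-1\big)\leq Cu .
\]
The last step uses \eqref{expand}, \eqref{omega} and $uR^3=c'R^2/M\leq C$. Next, $\varphi\geq c\varphi_1$, and $\tilde\varphi_x$ has mean $\mu_1+m_x$. The power $\langle m_x,m_y\rangle^n$ is a polynomial of degree at most $n$ in $x$. So \eqref{tensor} and \eqref{omega} give
\[
\int\frac{(\sum_x\omega_x\tilde\varphi_x)^2}\varphi\leq C\sum_{x,y}\omega_x\omega_ye^{\langle m_x,m_y\rangle}\leq C\sum_{n>R}\frac{(R/e^2)^n}{n!}\leq Ce^{-R}.
\]
Therefore ${\rm KL}\leq Cs\eta^2\{e^{-R}+1/(RM)\}$. If $s\leq\ell M$, then $e^{-R}\leq\ell/s$. Otherwise $e^{-R/2}\leq1/M$ and $Re^{-R/2}\leq1$, so $e^{-R}\leq1/(RM)$. In both cases ${\rm KL}\leq\ell/4$ when the constant in $\eta$ is small.

The variable $n_0$ is binomial with mean $\lfloor s/2\rfloor\eta\omega_0\geq c\sqrt{s\ell}\geq8\ell$. Thus \eqref{goal} yields
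\[
\Dmm^2\geq\frac{c\,s\eta g}{\delta^2L}\geq\frac c{\delta^2L}\min\Big\{\frac sR,\sqrt{\frac{s\ell M}R}\Big\}.
\]
We have $R\leq3\Lambda$ and $R\leq3\log(e+M)$, and the minimum equals $s/R$ when $s\leq\ell M$. Together with Steps 3 and 4, this proves the lower bounds in (b) and (c).
\end{proof}

\end{document}
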